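# On the Order of Presentation in Backpropagation: Nonseparable Patterns Can Teach Any Weights

Claude

*Autonomous unpublished manuscript*

Abstract—**Batch mode backpropagation (BP) can get stuck when the classes are not linearly separable. This paper asks what pattern mode BP can reach when nothing is chosen except the sequence in which the patterns are presented. For networks with one hidden layer of tanh units and $d$ inputs, it is proven that $d+2$ nonseparable patterns in general position can drive the weights arbitrarily close to any prescribed values. This holds for every number of hidden units and every initialization without null or duplicated units. It follows that, for patterns in general position and at least two hidden units, some order always brings the cost arbitrarily close to its infimum.**

Index Terms—**Backpropagation, controllability, learning environment, local minima, order of presentation.**

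## I. Introduction

SUPERVISED learning with backpropagation (BP) can be carried out in batch mode, which follows the gradient of the total cost, or in pattern mode, which updates the weights after each example. Gori and Tesi [10] related the success of batch mode to linear separability, and gave five nonseparable patterns on which it gets stuck. Local minima are now known to occur in arbitrarily wide networks [8], [17].

At the end of [10], it is reported that enlarging the training set gradually can succeed where batch mode fails, and it is noted that pattern mode may escape the analysis of the error surface. This suggests a question. Are there traps from which *no* order of presentation can escape? More generally, which weights can be reached by choosing only the order?

Order has since been studied in curriculum learning [4] and, with guarantees for linear learners, in machine teaching [13]. The closest work in spirit is that of Shumailov *et al.* [19], who showed experimentally that choosing the batches can implant a prescribed behavior. Their explanation imitates a desired gradient by genuine ones and assumes a nonsingular gradient covariance, which requires at least as many patterns as weights. In [6], online gradient descent simulates arbitrary computations, but on examples designed for the purpose.

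Lie brackets of gradients have been used to find conservation laws valid for all data sets [14] and to predict the local effect of exchanging two training stages [18], [20]. In control theory, many points can be steered simultaneously by *generic* vector fields whose flows run in *both* directions of time [1], [3]. Neither assumption is available here. The fields are dictated by a few given patterns, and a pattern cannot be presented a negative number of times. To the best of our knowledge, the weights reachable in this setting have not been determined before.

The main result of this paper is that nonseparability makes all weights reachable. For example, the four XOR patterns, suitably ordered, can turn almost any two-input network with one hidden tanh layer into an arbitrarily good approximation of any other of the same size. A second theorem shows that, for patterns in general position, some order approaches the optimal cost whether or not the classes are separable. Both are existence results and give no bound on the number of presentations.

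Section II introduces the formalism, and Section III states the results, whose proofs are in the Appendix. Section IV gives examples. Sections V and VI contain a discussion and the conclusions.

## II. Learning with Pattern Mode BP

As in [10], a learning problem has three components.

- *Network.* There are $d\ge1$ inputs, $n\ge1$ hidden units, and one output. We put $N=d+1$ and extend each input by a last coordinate equal to 1. Hidden unit $i$ is identified with the point $P_i=(v_i,w_i)\in R\times R^N$ formed by its outgoing and incoming weights. With the output threshold $b$, the weights are $\theta=(P_1,\dots,P_n,b)$. The output is $\tanh F(x)$, where
$$F(x)=b+\sum_{i=1}^n v_i\tanh(w_i\cdot x).$$

- *Learning Environment.* There are $T$ patterns, with extended inputs $x_t\in R^N$ and targets $s_t=\pm1$. We put $z_t=s_tx_t$. The patterns are linearly separable if some vector $A$ satisfies $A\cdot z_t>0$ for all $t$. They are in *general position* if $T\ge N$ and any $N$ of the $x_t$ are linearly independent.

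- *Cost Index.* The cost is $E=\sum_tE_t$, with $E_t=\frac12(s_t-\tanh F(x_t))^2$.

An *order* is a finite sequence of patterns, with repetitions allowed. Presenting pattern $t$ with learning rate $\epsilon$ produces the update
$$\theta\leftarrow\theta-\epsilon\nabla E_t(\theta).\tag{1}$$
The field $-\nabla E_t$ equals the positive scalar $(1-s_t\tanh F(x_t))\operatorname{sech}^2F(x_t)$ times the field
$$\dot v_i=\tanh(w_i\cdot z_t),\qquad \dot w_i=v_i\operatorname{sech}^2(w_i\cdot z_t)\,z_t,\qquad \dot b=s_t.\tag{2}$$
Thus all the units follow the same odd vector field on $R^{1+N}$, which we call $X_t$. Its flow exists for all times, since $\dot v$ is bounded and $|\dot w|\le|z_t||v|$.

We use the following definitions.

1) The weights are *regular* if $P_i\ne0$ and $P_i\ne\pm P_j$ for all $i\ne j$. Regular weights form an open set of full measure.

2) The weights $\theta^*$ *can be taught* from $\theta$ if, for every neighborhood $U$ of $\theta^*$ and every sufficiently small $\epsilon>0$, some order takes $\theta$ into $U$ under (1).

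3) A *schedule* is a finite concatenation of forward flows of nonnegative combinations of the fields (2). We write $\theta\to\theta^*$ if some schedule takes $\theta$ exactly to $\theta^*$. A schedule shifts $b$ and applies one odd diffeomorphism to all the units, so it preserves regularity.

4) The *mirror* $\mathcal R$ changes the signs of $b$ and of all the $w_i$. It reverses every field (2). Running the pieces of a schedule in the opposite order therefore gives
$$\theta\to\theta^*\quad\Longrightarrow\quad\mathcal R\theta^*\to\mathcal R\theta.\tag{3}$$

## III. Conditions Ensuring That All Weights Can Be Taught

Our first result uses a single condition on the learning environment.

- *NS hypothesis:* The environment contains $d+2$ patterns that are in general position and are not linearly separable.

*Theorem 1:* Under the NS hypothesis, the following statements hold for every $n$.

1) $\theta\to\theta^*$ for all regular $\theta$ and $\theta^*$.
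2) All weights can be taught from $\theta$ if and only if $\theta$ is regular.

Only the $d+2$ patterns of the hypothesis need to be presented.

*Proof:* See the Appendix. □

The hypothesis is closely related to the analysis in [10]. There, separability excludes any relation $\sum_t\lambda_tz_t=0$ with positive coefficients, and this rules out local minima. The NS hypothesis supplies such a relation. The cancellation that can stop batch mode also allows the effect of one pattern to be undone by the others.

The number of patterns does not depend on $n$. At any point the available gradients span at most $d+2$ directions, whereas there are $n(d+2)+1$ weights.

*Corollary 1:* Assume the NS hypothesis.

1) Let the patterns be drawn independently, each with positive probability. Given regular initial weights and a nonempty open set $U$, pattern mode BP visits $U$ with positive probability for all sufficiently small $\epsilon$.
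2) A continuous function of the weights that is nonincreasing along the gradient flow of every $E_t$ is constant. □

The second statement excludes monotone quantities as well as conserved ones. The next theorem returns to the cost and makes no assumption about separability.

*Theorem 2:* Let $n\ge2$, and let the patterns be in general position. For every regular $\theta$, every $\delta>0$, and every sufficiently small $\epsilon$, some order takes $\theta$ to weights at which $E<\inf E+\delta$.

*Proof:* See the Appendix. □

In particular, under the standing assumption of [10] that the network can learn the environment exactly, some order makes the cost arbitrarily small. No additional hidden units are needed.

## IV. Some Examples

*Example 1:* The environment in [10, Sec. IV] consists of the points $A=(0,0)$, $C=(1,1)$, $E=(\frac12,\frac12)$ in one class and $B=(1,0)$, $D=(0,1)$ in the other. We give them targets $-1$ and $+1$, respectively, and take $n=2$.

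Suppose that each hidden unit initially weights the two inputs equally. By the symmetry argument of [10], batch mode preserves this property. Then $B$, $D$, and $E$ always receive the same output, and the cost never falls below $4/3$.

On the other hand, $z_A+z_B+z_C+z_D=0$, and these four patterns satisfy the NS hypothesis. Denote the two inputs by $\xi_1,\xi_2$. The network
$$F=\Lambda\left[1+\tanh\left(\Lambda(\xi_1-\xi_2-\tfrac12)\right)+\tanh\left(\Lambda(\xi_2-\xi_1-\tfrac12)\right)\right]$$
has cost tending to zero as $\Lambda\to\infty$. By Theorem 1, it can be taught from every regular configuration in the trap, without ever presenting the fifth pattern. The same four correctly labeled patterns can also teach $-F$, which misclassifies all five.

*Example 2:* The NS hypothesis cannot simply be omitted from Theorem 1. If $z_t\cdot z_{t'}\ge0$ for all pairs, a unit with $v>0$ and $w\cdot z_t>0$ for all $t$ keeps these signs under every order. Moreover, $d$ patterns never suffice, since the component of $w_i$ orthogonal to them is constant.

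## V. Discussion

The quadratic cost enters Theorem 1 only through the positive factor preceding (2). The theorem therefore holds for every smooth cost with a negative derivative with respect to $s_tF(x_t)$, including cross-entropy.

The freedom to repeat patterns is essential to our construction. If each pattern occurs once per epoch, then the trajectory follows the batch flow on bounded time intervals as $\epsilon\to0$. Our orders use very unequal frequencies and pass through very large weights. The admissible learning rate depends on the initial weights, the target, and the accuracy. Theorem 2 says that a small cost is attained at some time, and says nothing about a fixed presentation rule continued afterward.

The results also bear on data ordering attacks [19]. For these networks, knowing that training used only genuine, correctly labeled patterns excludes no open set of final weights. Any such guarantee must also restrict the order, its length, or the learning rate.

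The proofs use both the oddness and the exponential tails of tanh. They do not cover other squashing functions, several outputs, or several hidden layers. We also leave open which separable environments, if any, can teach all weights.

## VI. Conclusions

We have determined what pattern mode BP can reach on nonseparable patterns in general position with one hidden layer of tanh units. Null and duplicated units are the only obstructions. From all other initial weights, including suboptimal local minima, the order of presentation alone can lead arbitrarily close to any network of the same architecture.

## Appendix

The proof of Theorem 1 first gathers all the units near one point and then controls them individually there.

Lemma 1 reduces orders to schedules. Lemma 2 describes long presentations, which make the outgoing weights large and nearly equal in ratio. Lemmas 3 and 4 bring the incoming weights back to the origin together, and Lemma 6 contracts the resulting cluster to a point. Lemmas 7 and 8 show that distinct units in a small ball can be moved independently. Lemma 5 is the tool that compensates for the lack of negative times. Finally, (3) gives the route from the ball to the target.

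We use two published results.

- *Krener's theorem* [12], [2, Ch. 8]. Suppose that the Lie algebra generated by a family of smooth fields spans the tangent space at a point. Then the endpoint of some concatenation of their flows from that point is, at some positive durations, a submersive function of the durations. In particular, the reachable set has an interior point.
- *Kergin interpolation* [11], [15]. For any $k+1$ nodes in a convex domain, there is a linear projection of $C^k$ functions onto polynomials of degree at most $k$ that interpolates at the nodes. It is jointly continuous in the function and the nodes, and gives the Taylor polynomial when all nodes coincide.

A $k$-jet means a Taylor polynomial of order $k$.

From Lemma 3 through the proof of Theorem 1, we retain only the $N+1$ patterns of the NS hypothesis. Their convex hull $\operatorname{conv}\{z_t\}$ contains zero. By general position, they satisfy a linear relation that is unique up to scale and has the form
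$$\sum_t\lambda_tz_t=0,\qquad\lambda_t>0.\tag{4}$$
Hence every vector is a nonnegative combination of the $z_t$. No two $z_t$ are parallel. The graph joining nonorthogonal pairs is connected, since otherwise (4) would split into two relations. We number the patterns so that $z_1$ is a longest one.

Since $N+1\ge3$, two patterns $\alpha,\beta$ have the same target. By connectedness, we can name them so that $z_\beta\cdot z_{t_0}\ne0$ for some $t_0\ne\alpha,\beta$. The last coordinate of (4) is $\sum_t\lambda_ts_t=0$, and so
$$\lambda_\alpha<\sum_{t\ne\alpha,\beta}\lambda_t.\tag{5}$$

We also define
$$G(w)=\tfrac12\sum_t\lambda_t\sinh(2w\cdot z_t),\qquad\psi(a)=\int_0^a\cosh^2y\,dy.$$
The function $G$ is odd and analytic. It is unbounded along $z_1$, where the term $t=1$ dominates.

Along $X_t$, the component of $w$ orthogonal to $z_t$ is constant. With $a=w\cdot z_t$ and time $r$, we have
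$$\frac{d}{dr}\psi(a)=|z_t|^2v,\qquad |z_t|^2v^2-\sinh^2a=\text{constant}.\tag{6}$$

*Lemma 1:* If $\theta\to\theta^*$, then $\theta^*$ can be taught from $\theta$.

*Proof:* The flow of a nonnegative combination is a limit of products of forward flows of the individual fields. A compact forward arc of (2) is a reparametrized forward arc of $-\nabla E_t$. The iteration (1) is Euler's method for this field, and it converges on each of the finitely many arcs as $\epsilon\to0$. □

*Lemma 2:* Assume only that the $z_t$ span $R^N$, that no two are parallel, and that $z_1$ is a longest one. Put
$$\chi(v,w)=|z_1|v+\sinh(w\cdot z_1).$$

a) If all units are nonzero, some schedule makes every $\chi(P_i)$ nonzero.

b) If $\chi(P_i)>0$, following $X_1$ for a time $\tau\to\infty$ gives
$$v_i=\tau(1+o(1)),\qquad w_i\cdot z_1=\log(2|z_1|\tau)+o(1).$$

c) Suppose that $v_i=\tau(1+o(1))$ and $w_i=\omega\log\tau+O(1)$ for all $i$, and let $|\omega\cdot z_t|<\gamma<1$. Following $X_t$ for the time $\tau^{2\gamma-1}$ preserves this form, with $\omega$ replaced by
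$$\omega+(\gamma-\omega\cdot z_t)z_t/|z_t|^2.$$
Afterward, the numbers $w_i\cdot z_t$ differ by $o(1)$.

*Proof:* a) It suffices to move one unit off $\chi=0$ by an arbitrarily short schedule, since the units can then be treated in turn. If $v=0$, then $w\ne0$, and some pattern makes $v\ne0$. The values of $w$ reached by short schedules then contain an open set.

If the unit always stayed on $\chi=0$, every $X_t$ would be tangent to this surface at the points reached. Tangency means
$$|z_1|^2\sinh(2w\cdot z_t)=(z_1\cdot z_t)\sinh(2w\cdot z_1).$$
For $t\ne1$, this cannot hold on an open set.

b) Let $a=w\cdot z_1$ and $\chi_\pm=|z_1|v\pm\sinh a$. Then $\dot\chi_\pm=\pm|z_1|\chi_\pm/\cosh a$. Thus $\chi_-$ is bounded and $\chi_+$ increases. If $\chi_+$ were bounded, then $a$ would be bounded and $\chi_+$ would grow exponentially. Hence $\chi_+\to\infty$, $\dot v\to1$, and $\sinh a=|z_1|v+O(1)$.

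c) Each $v_i$ changes by $o(\tau)$. By (6), $\psi(w_i\cdot z_t)$ increases by $|z_t|^2\tau^{2\gamma}(1+o(1))$, which dominates its initial value. Since $\psi(a)\sim e^{2a}/8$, each unit ends with
$$w_i\cdot z_t=\gamma\log\tau+\tfrac12\log(8|z_t|^2)+o(1).\qquad□$$

A *step* moves $w$ along $z_t$, taking $a=w\cdot z_t$ to a value $a^+\ge a$. Its *imbalance* is $\big||a^+|-|a|\big|$, and its *matrix* is
$$I+(\kappa-1)\frac{z_tz_t^\top}{|z_t|^2},\qquad\kappa=\frac{\cosh^2a}{\cosh^2a^+}.$$
The step changes $|w|^2$ by $((a^+)^2-a^2)/|z_t|^2$, and it changes $|w|$ by at most its imbalance divided by $|z_t|$. A step with $a<0$ and $a^+=-a$ is a *reflection*. It preserves $|w|$, and its matrix is $I$.

*Lemma 3:* There are constants $B$, $r_0$, and $q<1$ with the following property. From every $w$ with $|w|\ge r_0$, some sequence of at most $B$ steps, each of imbalance at most $B$, lowers $|w|$ by at least 1 and has a matrix product of norm at most $q$.

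*Proof:* We first show that every unit vector $\omega_0$ starts a finite chain of reflections $\omega_0,\omega_1,\dots$ in which
$$0\le\omega_i\cdot z_t<-\omega_j\cdot z_t\tag{7}$$
for some $t,i,j$.

Suppose not. By (4), every chain can be prolonged, so fix an infinite one. When pattern $t$ is first used, the product with $z_t$ passes from some $-L_t$ to $L_t$. Every later nonnegative value of this product is at least $L_t$. Every later negative value $-L$ has $L\le L_t$. It also has $L\ge L_t$, since we could branch from the chain and reflect it at once. Thus each use of $t$ adds the same vector $y_t=2L_tz_t/|z_t|^2$.

Among the patterns used infinitely often, choose $t$ with $|y_t|$ largest. Between two late uses of $t$, a single reflection $t'\ne t$ lowers the product with $z_t$ from at least $L_t$ to $-L_t$. Therefore $y_{t'}\cdot y_t\le-|y_t|^2$. This forces $y_{t'}=-y_t$, although no two patterns are parallel. Hence (7) holds for some chain.

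Now let $|w|$ be large and $w/|w|$ close to $\omega_0$. Perform the reflections of that chain, inserting two steps along $z_t$:

- at stage $i$, one with $a^+>0$ and $\cosh a^+=\Lambda\cosh a$;
- at stage $j$, one with $a^+<0$ and $\cosh a^+=\Lambda^{-1}\cosh a$.

For fixed $\Lambda>1$, these steps are possible and leave the reflections admissible. Their imbalances are within $\log2$ of $\log\Lambda$, and their matrices are inverse to each other. As $|w|\to\infty$ and $w/|w|\to\omega_0$, the total change of $|w|$ is at most
$$\frac{(\omega_i\cdot z_t+\omega_j\cdot z_t)\log\Lambda}{|z_t|^2}+\frac{2\log2}{|z_t|}+o(1).$$
By (7), we can fix $\Lambda$ so that this is eventually below $-1-\sum_{t'}1/|z_{t'}|$.

Finally, perform one step with $a^+=|a|+1$ for each pattern. These steps raise $|w|$ by at most $\sum_{t'}1/|z_{t'}|$, and each has $0\le\kappa\le\operatorname{sech}^21$. Their matrix product strictly shortens every nonzero vector, because the $z_t$ span $R^N$. Compactness of the range of the $\kappa$'s gives $q<1$. Compactness of the unit sphere gives $B$ and $r_0$. □

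For $\nu,\tau>0$, define the box
$$Q(\nu,\tau)=\{(v,w):|v/\tau-1|\le\nu,\ |w|\le\nu\}.$$

*Lemma 4:* Let all $\chi(P_i)$ be positive, and let $\nu>0$. For every sufficiently large $\tau$, some schedule brings all units into $Q(\nu,\tau)$.

*Proof:* Put $\Delta=\max_i|w_i-w_1|$, and let $\Pi_t$ be the orthogonal projection onto $z_t^\perp$.

*Gathering.* Apply Lemma 2b, which gives $\omega=z_1/|z_1|^2$. For $t\ne1$ we have $|\omega\cdot z_t|<1$, so Lemma 2c applies with $\gamma$ slightly above $|\omega\cdot z_t|$. The new vector is close to $\omega$ or to its reflection in $z_t^\perp$. Its product with $z_1$ therefore exceeds $-1$, and all $\chi(P_i)$ are again positive for large $\tau$.

The differences $w_i-w_1$ have been multiplied by $\Pi_t\Pi_1$, up to an arbitrarily small error. The product of these matrices over all $t\ne1$ has norm below 1. By repetition, we can make $\Delta$ smaller than any given $\delta_1>0$ while keeping all $\chi(P_i)>0$.

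*Following a leader.* Present pattern $t$ until $w_1$ completes a prescribed step, with matrix $M$. Suppose that $|v_i/\tau-1|\le\vartheta$ throughout for all $i$. By (6), the increment of $\psi(w_i\cdot z_t)$ is $1+O(\vartheta)$ times that of $\psi(w_1\cdot z_t)$.

We have $|\psi|\le\psi'$ and $|\psi''|\le2\psi'$, and $\kappa$ is bounded in terms of the imbalance. Dividing by $\psi'(a^+)$ and expanding gives, for small $\Delta$ and $\vartheta$,
$$w_i^+-w_1^+=M(w_i-w_1)+O(\Delta^2+\vartheta).\tag{8}$$
The constants depend only on the patterns and on a bound for the imbalance.

Choose $\delta$ small, and then $\vartheta$ small compared with $\delta$. By (8), each sequence of Lemma 3 preserves the bound $\Delta\le\delta$, with $\Delta=O(\delta)$ between its steps. Repeat these sequences until $|w_1|<r_0$. At most $N+1$ further steps of bounded length bring $w_1$ to zero. All units then lie in $Q(\nu,\tau)$, provided that $\delta$ was small enough.

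It remains to justify the bound on the $v_i$. By (6), a sequence starting at $|w_1|=r$ changes $v_i^2$ by $O(e^{2|z_1|r})$. This also holds partway through a step, up to any first violation of the bound, because the increment of $\psi(w_i\cdot z_t)$ is then at most $1+O(\vartheta)$ times the leader's full increment. Since $r$ drops by at least 1 each time, these changes sum geometrically. The final bounded steps contribute $O(1)$. Thus there is $c_0>0$, independent of $\tau$, such that for large $\tau$ no violation occurs if initially
$$\Delta\le\delta,\qquad|v_i/\tau-1|\le\vartheta/2,\qquad e^{|z_1||w_1|}\le c_0\tau.\tag{9}$$

*Reaching (9).* After gathering, apply Lemma 2b once more. This gives $\Delta\le\delta_1+o(1)$ and
$$|z_1||w_1|=\log(2|z_1|\tau)+o(1).$$
By (4), some $t$ has $z_t\cdot z_1<0$. Take a step that raises $w_1\cdot z_t$ by a constant $K$. By (6), it lasts a time $o(\tau)$. It lowers $|w_1|$ by
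$$K\frac{|z_t\cdot z_1|}{|z_1||z_t|^2}+o(1),$$
and by (8) it leaves $\Delta\le C_K\delta_1+o(1)$. Choosing first $K$, then $\delta_1$, and then $\tau$ gives (9). □

The averaging in the next lemma follows an idea used in [5] for semidirect products. Here it is combined with a reversing symmetry.

*Lemma 5:* Let $\mathcal G$ be a connected Lie group, $V$ a closed normal vector subgroup, and $\rho$ an automorphism preserving $V$. Let $\Sigma$ be a subsemigroup with nonempty interior. Assume that:

1) $\Sigma V=\mathcal G$;
2) $\rho(g)^{-1}\in\Sigma$ for every $g\in\Sigma$;
3) the conjugation action of $\mathcal G$ on $V$ contains a compact group of linear maps whose fixed vectors are all fixed by $\rho$.

Then $\Sigma=\mathcal G$.

*Proof:* Multiplication by $\Sigma$ on either side preserves its interior. By 1), $U=V\cap\operatorname{int}\Sigma$ is therefore a nonempty open subsemigroup of $V$. Let $\mathcal C$ be the open convex cone of its positive combinations.

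Given $g\in\Sigma$, choose $g'\in\Sigma$ with $gg'\in V$. For $u\in U$ and $k\ge1$, the element $gu^kg'$ belongs to $U$. In additive notation it equals $k(gug^{-1})+gg'$. Dividing by $k$ shows that $gug^{-1}\in\overline{\mathcal C}$. By 1), all of $\mathcal G$ preserves $\overline{\mathcal C}$, and hence its interior $\mathcal C$.

Averaging over the compact group gives a fixed vector $x\in\mathcal C$. By 2) and 3), $-x=-\rho(x)$ also lies in $\mathcal C$. So a positive combination of elements of $U$ vanishes. Since $U$ is open, its coefficients can be made rational, and then integral. Thus the identity is interior to $\Sigma$, and connectedness gives $\Sigma=\mathcal G$. □

*Lemma 6:* There is $\nu>0$ such that, for all large $\tau$, some schedule maps $Q(\nu,\tau)$ into itself and is a contraction there.

*Proof:* For a combination $\sum_t\mu_tX_t$, put $\Phi(w)=\sum_t\mu_t\tanh(w\cdot z_t)$. Divide all durations by $\tau$, and write $v=\tau(u+\tau^{-2}h)$, where $\tau u$ is the initial value of $v$. In the rescaled time,
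$$\dot w=(u+\tau^{-2}h)\nabla\Phi(w),\qquad\dot h=\Phi(w),\qquad h(0)=0.$$
A fixed rescaled schedule therefore acts as
$$(u,w)\mapsto\big(u+\tau^{-2}h_\tau(u,w),\ g_\tau(u,w)\big),\tag{10}$$
where $g_\tau$ and $h_\tau$ are smooth in $\tau^{-2}$, including at $\tau=\infty$.

Call the schedule a *loop* if $g_\infty(1,0)=0$. Attach to it the number $\eta=h_\infty(1,0)$ and the Jacobian, at $(1,0,0)$, of $(u,w,h)\mapsto(u,g_\infty,h+h_\infty)$:
$$M=\begin{pmatrix}1&0&0\\c&J&0\\m&\ell^\top&1\end{pmatrix},\qquad\det J>0.$$
All pairs $(M,\eta)$ of this form constitute a connected group $\mathcal G$. Those attached to loops form a subsemigroup $\Sigma$. We shall prove that $\Sigma=\mathcal G$.

*The rank condition.* Use $(J,c,\ell,m,\eta)$ also as coordinates on the Lie algebra of $\mathcal G$. Along pattern $t$, the triple $(w,M,\eta)$ follows a field on $R^N\times\mathcal G$ that is right invariant in the second factor. After division by $\operatorname{sech}^2a_t$, where $a_t=w\cdot z_t$, this field has $w$-component $z_t$ and Lie algebra component
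$$B_t(w)=\left(-2\tanh(a_t)z_tz_t^\top,\ z_t,\ z_t,\ 0,\ \tfrac12\sinh2a_t\right).$$
By (4), the generated algebra contains the field $C_0(w)=\sum_t\lambda_tB_t(w)$, which is *vertical*, meaning that it has no $w$-component. Bracketing field $t$ with a vertical field $C$ gives the vertical field $\partial_{z_t}C-[B_t,C]$.

Choose $\omega$ with $\omega\cdot z_t=1$ for $t\ne\alpha$. By (5), $\omega\cdot z_\alpha=-k$ with $k>1$. Let $\sigma_t$ be the sign of $\omega\cdot z_t$, and disregard the central coordinate $\eta$ for the moment. At $w=L\omega$, as $L\to\infty$, the derivatives of $B_t$ tend to zero and
$$B_t\to B_t^\infty=(-2\sigma_tz_tz_t^\top,z_t,z_t,0).$$

These limits generate the whole algebra of quadruples $(J,c,\ell,m)$. Indeed, the commutators of the $z_tz_t^\top$ generate $\mathfrak{so}(N)$, because the $z_t$ span and their graph is connected. With one matrix $z_tz_t^\top$, this generates $\mathfrak{gl}(N)$. The algebra thus has an element with $J=I$. After a unipotent conjugation, this element has $c=\ell=0$. Its adjoint action has eigenvalue $1$ on the $c$-space, $-1$ on the $\ell$-space, and $0$ on the remaining coordinates. The conjugated algebra splits accordingly, and its $c$-part and $\ell$-part are each either zero or full.

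If either part were zero, some vector $x$ would satisfy $-2\sigma_tz_t(z_t\cdot x)+z_t=0$ for all $t$. By (4), this would give $\sum_t\lambda_t\sigma_t=0$, whereas the sum is $(k-1)\lambda_\alpha>0$. Both parts are therefore full, and their brackets give the $m$-direction.

The quadratic form $\sum_t\lambda_t\sigma_t(w\cdot z_t)^2$ is negative at $\omega$ and positive on $z_\alpha^\perp\setminus\{0\}$. Hence the limit of $C_0$ has a nonscalar $J$-part. The ideal it generates contains
$$\mathfrak h=\{\operatorname{tr}J=0,\ \eta=0\},$$
and $[\mathfrak h,\mathfrak h]=\mathfrak h$. This ideal is spanned by limits of iterated brackets of $C_0$. Commutators of vertical fields take values in $\mathfrak h$ and do not depend on $\eta$. They therefore span $\mathfrak h$ at $L\omega$ for large $L$.

Modulo $\mathfrak h$, the iterated brackets of $C_0$ are the derivatives of
$$\Big(-2\sum_t\lambda_t|z_t|^2\tanh a_t,\ G(w)\Big).$$
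The first function is bounded. It is not identically zero, since its limit at infinity changes across each hyperplane $a_t=0$. The second function is unbounded. The two are thus linearly independent and analytic, so their derivatives of all orders span $R^2$ at every point. The rank condition holds above $L\omega$.

*All pairs occur.* Move $w$ from $0$ to $L\omega$, apply Krener's theorem, and return one interior point to $w=0$. This shows that $\Sigma$ has an interior point.

The map $(u,w,h)\mapsto(u,-w,h)$ reverses the limiting fields. Hence condition 2) of Lemma 5 holds for the automorphism $\rho$ that changes the signs of $c$ and $\ell$. In particular, the matrices $J$ of loops form a subgroup with interior, which must be $GL^+(N)$.

Apply Lemma 5 first modulo the coordinates $(m,\eta)$, with $V$ the space of pairs $(c,\ell)$. There $SO(N)$ fixes only zero. Apply it again with $V$ the space of pairs $(m,\eta)$, which $\rho$ fixes. We obtain $\Sigma=\mathcal G$.

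*The contraction.* Choose a loop with $J=I/2$, $m=-1$, $c=\ell=0$, and $\eta=0$. For small $\nu$ and large $\tau$, the partial derivatives of $h_\tau$ and $g_\tau$ on the box are within $1/8$ of these values. In the norm $\max(|u|,|w|)$, the two components of (10) have Lipschitz constants at most $1-\frac34\tau^{-2}$ and $\frac34$. They displace the center by $O(\tau^{-4})$ and $O(\tau^{-2})$, respectively. For large $\tau$, the map is therefore a contraction of the box into itself. □

Let $\mathcal L$ be the Lie algebra generated by the $X_t$ on $R^{1+N}$.

*Lemma 7:* For each $k$ there is $v_0>0$ such that every $k$-jet of a vector field at $(v_0,0)$ is the jet of an element of $\mathcal L$.

*Proof:* It suffices to find any point at which all $k$-jets occur. By analyticity, such points then form a dense open set. This set is invariant under the flows. Indeed, for $Y\in\mathcal L$, the jet of the pullback $(e^{rX_t})^*Y$ is analytic in $r$, and all its derivatives at $r=0$ are jets of elements of $\mathcal L$. A point of the set near $(1,0)$ can then be moved to $w=0$ with $v>0$.

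Choose $\omega$ with $\omega\cdot z_\beta=0$ and $\omega\cdot z_t=1$ for $t\ne\alpha,\beta$. By (5), $\omega\cdot z_\alpha<-1$. Translate $w$ by $L\omega$ and let $L\to\infty$. With all derivatives on compact sets,
$$-X_\alpha\to\partial_v,\qquad X_\beta=Y_\beta,\qquad e^{2L}(X_t+X_\alpha)\to Y_t\quad(t\ne\alpha,\beta),$$
where
$$Y_t=vZ_t+f_t(w\cdot z_t)\partial_v,\qquad Z_t=f_t'(w\cdot z_t)\,z_t\cdot\partial_w.$$
Here $f_\beta=\tanh$, and $f_t(a)=-2e^{-2a}$ otherwise. From now on $t\ne\alpha$, so the $z_t$ form a basis.

Let $\mathfrak g$ be the algebra generated by $\partial_v$ and the $Y_t$, closed in the formal vector fields at the origin. Spanning the $k$-jets is an open condition on finitely many brackets. It is therefore enough to prove that $\mathfrak g$ contains all formal fields.

First, $Z_t=[\partial_v,Y_t]\in\mathfrak g$. Let $\mathcal V$ consist of the series $g(w)$ with $g\partial_v\in\mathfrak g$. It contains 1, and
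$$[Z_t,Y_t]=|z_t|^2(f_t')^2\partial_v,\qquad[g_1\partial_v,[g_2\partial_v,Y_t]]=-Z_t(g_1g_2)\partial_v.\tag{11}$$
Let $\mathcal V_j$ be the space of degree $j$ terms of those elements of $\mathcal V$ that vanish to order at least $j$.

On a series in $w\cdot z_t$ of positive order, $Z_t$ lowers the order by exactly one. Since $(f_t')^2$ is not constant, $\mathcal V_1$ contains every $w\cdot z_t$, and hence every linear form. By (11), $\mathcal V$ also contains $e^{-2jw\cdot z_{t_0}}$ for all $j\ge2$. Combinations of these vanish to arbitrarily high finite order, so every $\mathcal V_j$ is nonzero.

Taking $g_1$ with linear leading term $l$ in (11) shows that $\mathcal V_j$ is invariant under all the operators $l\,\partial_z$. These act irreducibly on homogeneous polynomials of degree $j$. Thus $\mathcal V$ contains all series in $w$, and in particular $vZ_t\in\mathfrak g$.

For a series $K(v,w)$, put
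$$H_t(K)=(\partial_vK)Z_t-Z_t(K)\partial_v.$$
This belongs to $\mathfrak g$ when $K$ does not depend on $v$. Moreover, $[vZ_t,H_t(K)]=H_t(vZ_t(K))$, and $Z_t$ maps the series in $w$ onto themselves. Induction on the power of $v$ gives $H_t(K)\in\mathfrak g$ for every $K$.

Now define
$$\mathcal D\Big(g_0\partial_v+\sum_tg_tZ_t\Big)=\partial_vg_0+\sum_tZ_t(g_t),$$
where the coefficients are series in $(v,w)$. Every $H_t(K)$ lies in $\ker\mathcal D$. Subtracting suitable such fields from an element of the kernel leaves $g(w)\partial_v$. Therefore $\ker\mathcal D\subset\mathfrak g$.

We can write $\mathcal D=\operatorname{div}-\zeta$, where $\zeta$ is the one-form with $\zeta(\partial_v)=0$ and $\zeta(z_t)=|z_t|^2f_t''/f_t'$. For $U,W\in\ker\mathcal D$, it follows that $\mathcal D[U,W]=d\zeta(U,W)$. Hence
$$\mathcal D[Z_{t_0},H_\beta(K)]=-2|z_\beta|^2(z_{t_0}\cdot z_\beta)\operatorname{sech}^2(w\cdot z_\beta)\,f_{t_0}'f_\beta'\,\partial_vK.$$
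The coefficient of $\partial_vK$ does not vanish at the origin, so $\mathcal D(\mathfrak g)$ contains every series. Together with $\ker\mathcal D\subset\mathfrak g$, this proves the lemma. □

*Lemma 8:* There is an open ball $\mathcal B$, centered at some $(v_*,0)$ with $v_*>0$, with the following property. Let $\mathcal H$ be the set of weights whose units are distinct points of $\mathcal B$, with $b$ arbitrary. Then $\theta\to\theta^*$ for all $\theta,\theta^*\in\mathcal H$.

*Proof:* Let $\mathcal L^e\subset\mathcal L\times R$ be generated by the pairs $(X_t,s_t)$, whose second entries act on $b$.

*Jets at the origin.* All the $X_t$ vanish at the origin. Taking $K$-jets there and retaining the second entry gives a finite-dimensional quotient of $\mathcal L^e$. Let $\mathcal G_K$ be its simply connected group, and let $\Sigma_K$ be the subsemigroup defined by schedules. It has an interior point by Krener's theorem. We claim that $\Sigma_K=\mathcal G_K$.

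For $K=1$, a combination with $z=\sum_t\mu_tz_t$ gives $\dot v=z\cdot w$ and $\dot w=vz$, while $\dot b$ is the last coordinate of $z$. By (4), the vector $-z$ is also available. Thus $\Sigma_1$ is a group, and it equals $\mathcal G_1$. Commutators of these linear fields generate all rotations of $w$.

For $K\ge2$, the kernel of $\mathcal G_K\to\mathcal G_{K-1}$ is a vector group of homogeneous fields of degree $K$, on which $\mathcal G_K$ acts through linear parts. A field invariant under all rotations of $w$ is also invariant under $w\mapsto-w$. For $N=2$, this map is itself a rotation. For $N\ge3$, the $w$-component of such a field is radial and the $v$-component depends only on $v$ and $|w|$. Lemma 5 therefore applies, with $\rho$ induced by $\mathcal R$, and the claim follows by induction.

Take the submersive family of schedules given by Krener's theorem, and append a schedule representing the inverse of its endpoint. We obtain a smooth family of schedules representing a neighborhood of the identity in $\mathcal G_K$.

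*Jets at a nearby point.* Apply Lemma 7 with $k=n+1$. Every polynomial field is the bracket of $\partial_v$ with its antiderivative in $v$. Brackets in $\mathcal L^e$ therefore realize all $n$-jets at $(v_0,0)$, with second entry zero. Together with $(X_1,s_1)$, they give a subspace $\mathcal E\subset\mathcal L^e$ on which
$$T_v:\xi\mapsto(\text{$n$-jet of $\xi$ at $(v,0)$},\ \text{second entry of $\xi$})$$
is an isomorphism for $v=v_0$. By analyticity, $\|T_v^{-1}\|=O(v^{-p})$ as $v\downarrow0$, for some integer $p\ge0$.

Take $K=n+2p$. For small $\xi\in\mathcal E$, there is a schedule $S_\xi$, depending smoothly on $\xi$, with the same $K$-jet at the origin and the same shift of $b$ as the time-one flow of $\xi$. Let $\Psi_v(\xi)$ consist of the $n$-jet of $S_\xi-\mathrm{id}$ at $(v,0)$ and this shift. Taylor's theorem gives
$$\Psi_v(0)=O(v^{2p+1}),\qquad D\Psi_v(\xi)=T_v+O(|\xi|+v^{2p+1}).$$
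For a large constant $C$ and small $v$, the map $\xi\mapsto\xi-T_v^{-1}\Psi_v(\xi)$ sends the ball of radius $Cv^{p+1}$ into itself, with derivative $O(v)$. Thus, for some $v_*>0$, the map $\Psi_{v_*}$ has a zero at which its derivative is invertible.

*From jets to units.* In $\Psi_{v_*}$, replace the Taylor polynomial by the Kergin interpolant at $(v_*,0),P_1,\dots,P_n$. If the units lie in a sufficiently small ball $\mathcal B$ about $(v_*,0)$, the resulting map is $C^1$-close to $\Psi_{v_*}$. Its image still contains a neighborhood of zero.

Evaluation of polynomials of degree at most $n$ at $n$ distinct points is a linear surjection. The schedules $S_\xi$ therefore produce all sufficiently small displacements of the units and of $b$. So each $\theta\in\mathcal H$ reaches a neighborhood of itself. Since $\mathcal R\mathcal H=\mathcal H$, (3) shows that it is also reached from a neighborhood.

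The classes of mutual reachability in $\mathcal H$ are thus open. The set $\mathcal H$ is connected, because collisions of units have codimension $N+1\ge3$. Hence there is only one class. □

*Proof of Theorem 1:* Let $\theta$ be regular, and suppose first that all $\chi(P_i)>0$. By Lemmas 4 and 6, all the units can be brought arbitrarily close to one point $P\in Q(\nu,\tau)$, namely the fixed point of the contraction. Here $\tau$ is as large as we wish.

Since $G$ is odd, analytic, and not identically zero, there is $\bar w$ with $(v_*,\bar w)\in\mathcal B$ and $G(\bar w)<0$. Steps of bounded length take the incoming weights of $P$ to $\bar w$. By (6), they leave $v>v_*$ if $\tau$ is large.

Now use the combination with $\mu_t=\lambda_t\cosh^2(\bar w\cdot z_t)$. By (4), it holds $w=\bar w$ and gives $\dot v=G(\bar w)<0$. Stop when $v=v_*$. This schedule takes $P$, and hence a neighborhood of $P$, into $\mathcal B$. Therefore $\theta$ reaches $\mathcal H$.

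For $\sigma\in\{\pm1\}^n$, let $\mathcal H_\sigma$ be obtained from $\mathcal H$ by multiplying unit $i$ by $\sigma_i$. Since the fields are odd, Lemma 8 holds for each $\mathcal H_\sigma$. For the same reason, regular weights with $\operatorname{sign}\chi(P_i)=\sigma_i$ reach $\mathcal H_\sigma$. By Lemma 2a, all regular weights reach some $\mathcal H_\sigma$. By (3), they are also reached from some $\mathcal H_{\sigma'}$.

Given any $\sigma,\sigma'$, choose regular weights for which $|z_1|v_i+\sinh(w_i\cdot z_1)$ has sign $\sigma_i$ and $|z_1|v_i-\sinh(w_i\cdot z_1)$ has sign $\sigma_i'$. These weights reach $\mathcal H_\sigma$, and their mirror reaches $\mathcal H_{\sigma'}$. By (3), they are reached from $\mathcal H_{\sigma'}$. All the sets $\mathcal H_\sigma$ therefore communicate, which proves statement 1).

Lemma 1 and the density of regular weights give the sufficiency in statement 2). Conversely, (1) preserves each relation $P_i=0$ or $P_i=\pm P_j$. No regular weights can therefore be taught from weights that are not regular. □

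*Proof of Corollary 1:* Every finite order has positive probability, which gives the first statement. A function as in the second statement is nonincreasing along all schedules, by the product approximation in Lemma 1. Theorem 1 makes it constant on the regular weights, and continuity makes it constant everywhere. □

*Proof of Theorem 2:* If the patterns are not separable, zero lies in the convex hull of the $z_t$. By Carathéodory's theorem [7], it lies in the convex hull of at most $N+1$ of them. General position then gives the NS hypothesis, and Theorem 1 applies.

Suppose that the patterns are separable, with $A\cdot z_t>0$ for all $t$, and let $z_1$ be a longest one. Changing the sign of a unit leaves $F$ unchanged and commutes with the flows. By Lemma 2a, we may therefore assume that all $\chi(P_i)>0$. Lemma 2b gives
$$v_i=\tau(1+o(1)),\qquad|b|=\tau(1+o(1)),\qquad w_i=\omega\log\tau+O(1),\tag{12}$$
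with $\omega=z_1/|z_1|^2$.

We use a variant of the reflection method of Motzkin and Schoenberg [16]. Fix positive numbers $e_k$ with a small sum. At stage $k$, if some $\omega\cdot z_t\le0$, apply Lemma 2c with $\gamma=|\omega\cdot z_t|+e_k$. This increases $A\cdot\omega$ and raises $|\omega|$ by at most $e_k/|z_t|$.

Since $A\cdot\omega>0$ and $A\cdot z_t>0$, there is a fixed $c_1<1$ with $-\omega\cdot z_t\le c_1|\omega||z_t|$. Thus $\gamma<1$ at every stage if $\sum_ke_k$ is small enough. Each stage lasts a time $o(\tau)$ and preserves the form (12).

Suppose that the process never stops. Since $A\cdot\omega$ is bounded, the path of $\omega$ has finite length and converges to some $\omega_\infty$. Every pattern used infinitely often is orthogonal to $\omega_\infty$. A stage using such a pattern strictly increases $|\omega-\omega_\infty|$, which contradicts convergence.

The process therefore stops after a number of stages independent of $\tau$, with all $\omega\cdot z_t>0$. By (12),
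$$s_tF(x_t)\ge(n-1-o(1))\tau\qquad\text{for all }t.$$
Since $n\ge2$, the cost tends to zero as $\tau\to\infty$. Lemma 1 completes the proof. □
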